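# Sharp thresholds for the iterates of κ-asymptotically strictly pseudo-nonspreading mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the values of $\kappa$ for which the Picard iteration works for $\kappa$-asymptotically strictly pseudo-nonspreading mappings. Consider all continuous mappings of this class that take a closed convex set into itself and have a bounded orbit. In finite-dimensional spaces their iterates always converge if and only if $\kappa<1/2$. In general Hilbert spaces the mappings are always asymptotically regular if and only if $\kappa<1/3$, and their iterates always converge weakly if and only if $\kappa=0$. For $\kappa<1/3$ we also find the optimal exponent of asymptotic regularity of bounded orbits on arbitrary domains, and we give an algorithm for consistent multiple-set split feasibility problems that needs no continuity assumption.

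**MSC:** 47H09; 47H10; 47J25

**Keywords:** Picard iteration; asymptotic regularity; $\kappa$-asymptotically strictly pseudo-nonspreading mapping; multiple-set split feasibility

## 1 Introduction

All Hilbert spaces below are real, $F(T)$ is the fixed point set of $T$, and $\rightharpoonup$ stands for weak convergence.

Let $K$ be a nonempty subset of a Hilbert space $H$. Kohsaka and Takahashi [1] call $T:K\to K$ *nonspreading* if
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|Ty-x\|^2,\quad\forall x,y\in K.$$
Osilike and Isiogugu [2] enlarged this class to the strictly pseudo-nonspreading mappings. In their work on split feasibility problems, Quan and Chang [3] considered the following asymptotic version; see also Ma and Wang [4].

**Definition 1.1** [3] Let $\kappa\in[0,1)$. We call $T:K\to K$ *$\kappa$-asymptotically strictly pseudo-nonspreading*, and write $T\in\mathcal N_\kappa(K)$, if for some numbers $k_n\ge1$ tending to $1$,
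$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\kappa\|x-T^nx-(y-T^ny)\|^2+2\langle x-T^nx,y-T^ny\rangle\tag{1.1}$$
for all $x,y\in K$ and $n\ge1$.

In [3] the constant $\kappa$ serves only to bound the parameters of an averaged iteration. We ask what it says about the iterates themselves. *For which $\kappa$ must a bounded orbit $\{T^nx\}$ converge, or at least be asymptotically regular, that is, satisfy $T^{n+1}x-T^nx\to0$?*

The closest earlier result known to us concerns nonspreading mappings with a fixed point. These are asymptotically regular, and on closed convex sets their iterates converge weakly; see Kohsaka [5, Lemma 4.6 and Theorem 4.8] and also Suzuki [6]. This covers the case $\kappa=0$, $k_n\equiv1$. For linear operators, conditions on all powers are known to force rates of asymptotic regularity, as in the discrete Beurling–Kato theory of Borichev, Gomilko and Tomilov [7].

It is convenient to rewrite (1.1). For $x,y,u,v\in H$, put $a=x-u$ and $b=y-v$. Expanding the squares shows that the following three expressions agree:
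$$\Phi_\kappa(x,y;u,v):=2\langle x-y,a-b\rangle+2\langle a,b\rangle-(1-\kappa)\|a-b\|^2\tag{1.2}$$
$$=\|x-y\|^2-\|u-v\|^2+\tfrac12\|a+b\|^2-(\tfrac12-\kappa)\|a-b\|^2\tag{1.3}$$
$$=\kappa\big(\|x-y\|^2+\|a\|^2+\|b\|^2\big)+(1-\kappa)\big(\|x-v\|^2+\|y-u\|^2\big)-(2-\kappa)\|u-v\|^2.\tag{1.4}$$
Condition (1.1) reads
$$\Phi_\kappa(x,y;T^nx,T^ny)\ge-(k_n-1)\|x-y\|^2.$$
The classes $\mathcal N_\kappa(K)$ increase with $\kappa$. Two examples limit what can be expected.

**Example 1.2** By (1.3), $T=-I$ belongs to $\mathcal N_{1/2}(\mathbb R)$ with $k_n\equiv1$. Its nonzero orbits are bounded and do not converge.

**Example 1.3** There is a uniformly Lipschitzian $T\in\mathcal N_{1/3}(\ell^2)$, with $k_n\equiv1$ and $T0=0$, that is not asymptotically regular.

Let $\{e_i\}$ be the standard basis and $S$ the right shift. Put
$$Px=\sum_i\big(\|x\|-3\big\|x-\|x\|e_i\big\|\big)_+\,e_i,\qquad T=SP.$$
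Each coefficient is $7$-Lipschitzian, and at most one is nonzero at any point. Hence $P$ is $14$-Lipschitzian. It fixes the rays $\mathbb R_+e_i$, so $T^n=S^nP$. In particular $T^ne_1=e_{n+1}$.

To check (1.1), write $X=\|x\|$, $Y=\|y\|$, $u=T^nx=\alpha e_{i+n}$ and $v=T^ny=\beta e_{j+n}$. By (1.4), $\Psi:=\frac32\Phi_{1/3}(x,y;u,v)$ equals
$$2X^2+2Y^2-\alpha^2-\beta^2-\langle x,y\rangle-\langle x,u\rangle-\langle y,v\rangle-2\langle x,v\rangle-2\langle y,u\rangle+5\langle u,v\rangle.$$
This is nonnegative if $\alpha=\beta=0$. If $\alpha>0$, put $s=\|x-Xe_i\|$. Then $X=\alpha+3s$, and all coordinates of $x$ except the $i$th have modulus at most $s$. If $\beta>0$, define $t=\|y-Ye_j\|$ likewise. By symmetry, three cases remain.

Case 1. If $\alpha>0=\beta$, we use $2Y^2-\langle y,x+2u\rangle\ge-\frac18\|x+2u\|^2$ to get
$$\Psi\ge\tfrac{15}8X^2-\tfrac32\alpha(\alpha+s)\ge0.$$

Case 2. If $\alpha,\beta>0$ and $i=j$, then
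$$\Psi\ge\tfrac32(X^2+Y^2)-\alpha(\alpha+s)-\beta(\beta+t)-2s\beta-2t\alpha\ge0,$$
because $2s\beta\le2s^2+\beta^2/2$ and $2t\alpha\le2t^2+\alpha^2/2$.

Case 3. If $\alpha,\beta>0$ and $i<j$, then
$$\langle x,y\rangle\le Xt+sY,\qquad\langle x,v\rangle\le sY,\qquad\langle y,u\rangle\le Y(X-3s).$$
Moreover $\alpha^2+\langle x,u\rangle\le X^2$ and $\beta^2+\langle y,v\rangle\le Y(Y-2t)$. Hence
$$\Psi\ge(X-Y)^2-(X-Y)t+Yt+3Ys\ge Yt-t^2/4\ge0.$$

The aim of this article is to show that the constants in these examples are the exact thresholds. Below $1/3$, bounded orbits are asymptotically regular at a polynomial rate, whose optimal exponent on arbitrary domains we compute (Theorems 3.1 and 3.2). In finite dimensions, bounded orbits of continuous mappings on closed convex sets converge for all $\kappa<1/2$ (Theorem 3.4). In infinite dimensions, weak convergence is guaranteed only for $\kappa=0$ (Theorems 3.3 and 3.5). None of these theorems assumes that $\sum(k_n-1)$ converges.

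## 2 Preliminaries

A mapping $T$ is *uniformly Lipschitzian* if its powers have a common Lipschitz constant. It is *semicompact* if every bounded sequence $\{x_n\}\subset K$ with $x_n-Tx_n\to0$ has a subsequence converging strongly in $K$.

Besides Brouwer's fixed point theorem and invariance of domain, we use four known results.

- (Opial [8]) If $\lim\|x_n-p\|$ exists for every weak cluster point $p$ of a bounded sequence $\{x_n\}\subset H$, then $\{x_n\}$ converges weakly.
- (Smith [9]) A homeomorphism of $\mathbb R^r$ of prime period has a fixed point.
- (Schoenberg [10]) For $0<q\le1$ there are $w_0=0,w_1,w_2,\ldots\in\ell^2$ with $\|w_i-w_j\|^2=|i-j|^q$.
- (Güler [11]; see also [12]) There is a proper lower semicontinuous convex function $f$ on $\ell^2$ such that some orbit of the proximal mapping $(I+\partial f)^{-1}$ converges weakly, but not strongly, to a minimizer of $f$.

**Lemma 2.1** *Let $T\in\mathcal N_\kappa(K)$. There is a constant $M$ such that*
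$$\|y-T^ny\|\le M\big(\|x-T^nx\|+\|x-y\|\big),\quad\forall x,y\in K,\ n\ge1.\tag{2.1}$$
*Consequently:*

(i) *if one orbit is bounded, then $\bigcup_nT^n(B)$ is bounded for every bounded $B\subset K$;*

(ii) *an orbit that has a fixed point as a strong cluster point converges to it;*

(iii) *if $z\in K$ and $T^mz\to z$, then $Tz=z$.*

*Proof* Let $a=x-T^nx$, $b=y-T^ny$, $s=\|a-b\|$ and $r=\|a\|+\|x-y\|$. By (1.2),
$$(1-\kappa)s^2\le2rs+\big(1+\sup_mk_m\big)r^2.$$
So $s$ is at most a constant times $r$, which gives (2.1) and (i). For $p\in F(T)$ we get $\|T^ny-p\|\le(M+1)\|y-p\|$, which gives (ii). For (iii), take $n=1$, $y=z$ and $x=T^mz$ in (2.1), and let $m\to\infty$. □

The next lemma extends Lemmas 2.2 and 2.3 of [3] in the form that we need. It does not assume continuity.

**Lemma 2.2** *Let $K$ be closed and convex, and let $T\in\mathcal N_\kappa(K)$.*

(i) *If $n_j\to\infty$, then $E=\{y\in K:T^{n_j}y\to y\}$ is closed and convex, and $T^{n_j}\to I$ uniformly on compact subsets of $E$.*

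(ii) *If $y_l\in K$, $y_l\rightharpoonup z$, and $y_l-T^my_l\to0$ as $l\to\infty$ for every $m$, then $Tz=z$.*

*Proof* (i) Closedness and uniform convergence follow from (2.1). Let $z=\lambda y_1+(1-\lambda)y_2$ with $y_1,y_2\in E$ and $\lambda\in[0,1]$. The vectors $a_j=z-T^{n_j}z$ are bounded by (2.1), so (1.2) gives
$$(1-\kappa)\|a_j\|^2\le2\langle z-y_i,a_j\rangle+o(1),\quad i=1,2.$$
Adding these with weights $\lambda$ and $1-\lambda$ shows that $a_j\to0$.

(ii) Apply (1.2) to $z$ and $y_l$, and let $l\to\infty$. We obtain
$$(1-\kappa)\|z-T^mz\|^2\le(k_m-1)\sup_l\|z-y_l\|^2.$$
Thus $T^mz\to z$, and Lemma 2.1(iii) applies. □

## 3 Main results

For $0\le\kappa<1/3$, put
$$h(\kappa)=\frac12\log_2\frac{2(1-2\kappa)}{1-\kappa}.$$
This function decreases from $h(0)=1/2$ and tends to $0$ as $\kappa\to1/3$.

**Theorem 3.1** *Let $K$ be any nonempty subset of $H$, let $T\in\mathcal N_\kappa(K)$ with $\kappa<1/3$, and let $0<\beta<h(\kappa)$. There is a constant $C$, depending only on $\kappa$, $\beta$ and $\{k_n\}$, such that every orbit $\{T^nx\}_{n\ge0}$ of finite diameter $\Delta$ satisfies*
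$$\|T^nx-T^{n-m}x\|\le C\Delta\,(m/n)^\beta,\quad1\le m\le n.\tag{3.1}$$
*If $k_n\equiv1$, then (3.1) holds with $\beta=h(\kappa)$ and $C=3$.*

*Proof* We may assume $\Delta=1$. Put $x_n=T^nx$ and $D(m,n)=\|x_n-x_{n-m}\|^2$. We proceed in three steps.

(I) We compare the lags $m$ and $2m$.

For $n\ge2m$, apply (1.1) with exponent $m$ to $x_{n-2m}$ and $x_{n-m}$. In the form (1.4) this gives
$$2D(m,n)\le D(2m,n)+\theta_mD(m,n-m),\qquad\theta_m=\frac{2\kappa+k_m-1}{1-\kappa}.\tag{3.2}$$
Put $q=2\beta\in(0,1]$ and $\theta=2-2^q\in[0,1)$. Since $\beta<h(\kappa)$, we have $\theta>2\kappa/(1-\kappa)$. Hence there is $m_0$ such that $\theta_m\le\theta$ for $m\ge m_0$. If $k_n\equiv1$ and $\beta=h(\kappa)$, this holds with $m_0=1$.

(II) We prove that, with $t=n/m$,
$$D(m,n)\le9^q(t+2)^{-q},\quad m_0\le m\le n.\tag{3.3}$$

We use induction on $\lceil t\rceil$. For $t\le7$ the right side is at least $1$. For $t>7$, the two terms on the right of (3.2) have ratios $t/2$ and $t-1$, both in $[1,t-1]$. Therefore
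$$2D(m,n)\le9^q\big[2^q(t+4)^{-q}+\theta(t+1)^{-q}\big].\tag{3.4}$$
Since $\big(\frac{t+4}{t+1}\big)^{q+1}\le(11/8)^2<2$, the mean value theorem gives
$$(t+1)^{-q}-(t+2)^{-q}\le q(t+1)^{-q-1}\le2q(t+4)^{-q-1}\le(t+2)^{-q}-(t+4)^{-q}.$$
As $\theta\le2^q$ and $\theta+2^q=2$, the bracket in (3.4) is at most $2(t+2)^{-q}$. This proves (3.3).

(III) We deduce (3.1).

For $m\ge m_0$, (3.3) gives (3.1) with $C=3$. For $m<m_0$ we then have
$$\|x_n-x_{n-m}\|\le\|x_{n+m_0}-x_n\|+\|x_{n+m_0}-x_{n-m}\|\le6(2m_0/n)^\beta.$$
So $C=6(2m_0)^\beta$ works for all $m$. □

**Theorem 3.2** *For each $\kappa\in[0,1/3)$ there are a bounded subset $K$ of a Hilbert space, a mapping $T\in\mathcal N_\kappa(K)$ with $k_n\equiv1$, and a point $x\in K$ such that*
$$\|T^nx-T^{n-1}x\|\ge\frac{n^{-h(\kappa)}}{\log_2n},\quad n=2,4,8,\ldots.$$
*Hence Theorem 3.1 fails for every $\beta>h(\kappa)$.*

*Proof* Put $q=2h(\kappa)$. For $s,t\ge0$ we have
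$$(1-\kappa)\big(2s^q-|s-t|^q-(s+t)^q\big)\le2\kappa t^q.\tag{3.5}$$
Indeed, differentiation shows that the left side increases for $0<s<t$. It is nonincreasing for $s>t$, since $s\mapsto s^{q-1}$ is convex. At $s=t$ equality holds.

Take Schoenberg's points $w_i$ and put $Uw_i=w_{(i-1)_+}$. For $i\le j$, we evaluate $\Phi=\Phi_\kappa(w_i,w_j;U^nw_i,U^nw_j)$ by (1.4).

If $n\le i$, then $\Phi\ge0$ is exactly (3.5) with $s=j-i$ and $t=n$. If $n\ge j$, the two images coincide and $\Phi\ge0$. If $i<n<j$, put $s=j-n$. Then
$$\begin{aligned}\Phi&=\kappa\big((j-i)^q+i^q+n^q\big)+(1-\kappa)\big(|s-i|^q+j^q\big)-(2-\kappa)s^q\\&\ge2\kappa i^q+(1-\kappa)\big(|s-i|^q+(s+i)^q-2s^q\big)\ge0.\end{aligned}$$

Now let $c_l=l^{-1}2^{-lh(\kappa)}$. In the Hilbert sum of countably many copies of $\ell^2$, put
$$K=\big\{(c_lw_{i_l})_{l\ge1}:0\le i_l\le2^l\big\}.$$
This set is bounded, since $\|c_lw_{i_l}\|\le1/l$. Let $T$ replace every $i_l$ by $(i_l-1)_+$. The form $\Phi_\kappa$ is homogeneous of degree two and additive over orthogonal sums, so $T\in\mathcal N_\kappa(K)$ with $k_n\equiv1$. For $x=(c_lw_{2^l})_l$ and $n=2^l$, the $l$th component of $T^nx-T^{n-1}x$ has norm $c_l$. □

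**Theorem 3.3** *Let $K\subset H$ be closed and convex, and let $T\in\mathcal N_\kappa(K)$ have a bounded orbit, where $\kappa<1/3$. Then $F(T)\ne\emptyset$, and every weak cluster point of every orbit belongs to $F(T)$. All orbits converge strongly if $T$ is semicompact, and they converge weakly if $\kappa=0$.*

*Proof* All orbits are bounded by Lemma 2.1(i). By Theorem 3.1 and Lemma 2.2(ii), their weak cluster points are fixed. If $T$ is semicompact, each orbit has a strong cluster point, and Lemma 2.1(ii) applies.

If $\kappa=0$ and $p\in F(T)$, then $\|T^{n+m}x-p\|^2\le k_m\|T^nx-p\|^2$. Letting $m\to\infty$ and then $n\to\infty$ shows that $\lim\|T^nx-p\|$ exists. Opial's lemma finishes the proof. □

In finite dimensions, topological arguments raise the threshold from $1/3$ to $1/2$.

**Theorem 3.4** *Let $K$ be a closed convex subset of a finite-dimensional Hilbert space. Let $T\in\mathcal N_\kappa(K)$ be continuous and have a bounded orbit, where $\kappa<1/2$. Then $\{T^nx\}$ converges to a fixed point of $T$ for every $x\in K$.*

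*Proof* We proceed in four steps.

(I) We pass to a convex set of recurrent points.

All orbits are bounded. Given $x\in K$, choose $m_j$ such that $T^{m_j}x$ converges to some $z\in K$ and $n_j:=m_{j+1}-m_j\to\infty$. By (2.1),
$$\|z-T^{n_j}z\|\le M\big(\|T^{m_j}x-T^{m_{j+1}}x\|+\|T^{m_j}x-z\|\big)\to0.$$
So $z$ lies in the closed convex set $E$ of Lemma 2.2(i). By continuity, $T(E)\subset E$.

By Lemma 2.1(ii), it suffices to prove that $T=I$ on $E$. This is clear if $E$ is a point. Otherwise we identify the affine hull of $E$ with $\mathbb R^r$, $r\ge1$, so that $E$ has nonempty interior.

(II) We obtain a two-sided inequality on $E$.

Let $\mathcal G$ be the closure of $\{T^m|_E:m\ge0\}$ in the topology of pointwise convergence. We claim that for $g\in\mathcal G$ and $x,y\in E$, with $a=x-gx$ and $b=y-gy$,
$$\Big|\|x-y\|^2-\|gx-gy\|^2\Big|\le\tfrac12\|a+b\|^2-(\tfrac12-\kappa)\|a-b\|^2.\tag{3.6}$$
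It is enough to treat $g=T^m$. Apply (1.1) to $x,y$ with exponent $n_j+m$, and to $gx,gy$ with exponent $n_j-m$. As $j\to\infty$ we get
$$\Phi_\kappa(x,y;gx,gy)\ge0,\qquad\Phi_\kappa(gx,gy;x,y)\ge0.$$
By (1.3), these two inequalities are (3.6).

Since $\|x-y\|^2-\|gx-gy\|^2=2\langle x-y,a-b\rangle-\|a-b\|^2$, it follows from (3.6) that
$$|\langle x-y,a-b\rangle|\le\|a\|^2+\|b\|^2.\tag{3.7}$$
The right side of (3.6) is nonnegative, so also
$$\|a+b\|^2\ge(1-2\kappa)\|a-b\|^2.\tag{3.8}$$
In particular, *no member of $\mathcal G$ interchanges two distinct points*.

(III) We prove that $T|_E$ has finite order.

Suppose that it does not. We extract a one-parameter group from the powers close to the identity, a classical device in the theory of transformation groups [13].

Fix affinely independent $y_0,\ldots,y_r\in E$. Put $g_j=T^{n_j}|_E$, $a_j=I-g_j$ and $\delta_j=\max_i\|a_j(y_i)\|$, so that $\delta_j\to0$. Define affine maps $V_j:\mathbb R^r\to\mathbb R^r$ by
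$$\langle y_i-y_0,V_jy\rangle=\langle y-y_0,a_j(y_0)\rangle-\langle y-y_i,a_j(y_i)\rangle,\quad i=1,\ldots,r.$$
For $y\in E$,
$$\langle y_i-y_0,a_j(y)-V_jy\rangle=\langle y-y_0,a_j(y)-a_j(y_0)\rangle-\langle y-y_i,a_j(y)-a_j(y_i)\rangle.$$
By (3.7), there is $c>0$, independent of $j$ and $y$, such that
$$\|a_j(y)-V_jy\|\le c\big(\|a_j(y)\|^2+\delta_j^2\big),\qquad\|V_jy\|\le c\delta_j(1+\|y\|).\tag{3.9}$$
If $\delta_j=0$, the continuous function $\|a_j\|$ vanishes at $y_0$ and omits the interval $(0,1/c)$. Since $E$ is connected, this forces $g_j=I$. Hence $\delta_j>0$.

Passing to a subsequence, we may assume that $V_j/\delta_j$ converges to an affine map $V$. On each bounded subset of $E$ we have $a_j\to0$ uniformly, by Lemma 2.2(i). Thus (3.9) gives first $a_j=O(\delta_j)$ and then
$$a_j/\delta_j\to V\quad\text{uniformly on bounded subsets of }E.\tag{3.10}$$
In particular $\max_i\|Vy_i\|=1$. Dividing (3.7) by $\delta_j$ and taking limits gives $\langle x-y,Vx-Vy\rangle=0$ on $E$. So the linear part of $V$ is skew-symmetric, and the flow $\{\varphi_t\}$ of $\dot y=-Vy$ is a nontrivial group of isometries of $\mathbb R^r$.

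Fix $y\in E$. All the points $g_j^ly$ lie in the bounded $T$-orbit of $y$. By (3.10),
$$g_j^{l+1}y=g_j^ly-\delta_j\big(Vg_j^ly+o(1)\big)\quad(j\to\infty),$$
uniformly in $l$. This is Euler's scheme with a uniformly vanishing error. The discrete Gronwall inequality therefore gives
$$g_j^{\lfloor t/\delta_j\rfloor}y\to\varphi_ty,\quad t\ge0.$$
Hence $\varphi_t|_E\in\mathcal G$ for $t\ge0$, and $\{\varphi_ty:t\ge0\}$ is bounded.

The closure of $\{\varphi_t:t\ge0\}$ in the isometry group is thus a compact semigroup, and so a group. It is connected, abelian and nontrivial. It is therefore a torus and contains an element $\sigma$ of order two. Since $\sigma$ is affine and $E$ has interior points, $\sigma|_E\in\mathcal G$ interchanges two distinct points. This contradicts (II).

(IV) We prove that the order of $T|_E$ is one.

Otherwise some power $g$ of $T|_E$ has prime order. By invariance of domain, $g$ maps $\operatorname{int}E$ onto itself. This set is homeomorphic to $\mathbb R^r$, so $F(g)$ meets it by Smith's theorem. The set $F(g)$ is convex by Lemma 2.2(i), because $g=T^m|_E$ for arbitrarily large $m$. Hence some relative interior point of $F(g)$ lies in $\operatorname{int}E$. We take this point as the origin.

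Let $W$ be the span of $F(g)$, let $Z=W^\perp$, and let $P_W,P_Z$ be the orthogonal projections. Choose $\rho>0$ such that $F(g)$ contains the closed ball of radius $\rho$ in $W$. Put $a(x)=x-gx$. By (3.7), $|\langle x-p,a(x)\rangle|\le\|a(x)\|^2$ for all $p\in F(g)$, including $p=0$. Therefore
$$\rho\|P_Wa(x)\|\le2\|a(x)\|^2,\quad x\in E.\tag{3.11}$$
If $Z=\{0\}$, then (3.11) and connectedness give $a\equiv0$, which is false. So $Z\ne\{0\}$.

Choose $0<\varepsilon<\sqrt{1-2\kappa}$. By (3.11) and continuity at $0$, there is a closed ball $B$ of $Z$, centered at $0$ and contained in $E$, on which
$$\|P_Wa(x)\|\le\varepsilon\|P_Za(x)\|.$$
A nonzero $x\in B$ is not fixed by $g$. Hence $\Phi_\kappa(x,0;gx,0)\ge0$ and (1.2) give
$$2\langle x,P_Za(x)\rangle\ge(1-\kappa)\|a(x)\|^2>0.$$
For all small $w\in Z$, it follows that $\langle x,P_Za(x)-w\rangle>0$ on the boundary of $B$ in $Z$. By Brouwer's theorem, $P_Za$ takes the value $w$ in $B$.

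We can thus choose $x,y\in B$ with $P_Za(x)=-P_Za(y)=w\ne0$. Then
$$\|a(x)+a(y)\|\le2\varepsilon\|w\|,\qquad\|a(x)-a(y)\|\ge2\|w\|,$$
contrary to (3.8). So $T=I$ on $E$, and the theorem is proved. □

Finally, the condition $\kappa=0$ for weak convergence in Theorem 3.3 cannot be relaxed.

**Theorem 3.5** *For every $\kappa\in(0,1)$ there are a bounded closed convex subset $K$ of a Hilbert space and a uniformly Lipschitzian $T\in\mathcal N_\kappa(K)$ with an orbit that does not converge weakly.*

*Proof* We attach a slowly turning disc to Güler's example.

(I) We construct the first component of $T$.

Take Güler's function $f$ and orbit $\{x_l\}_{l\ge0}$, translated so that $x_l\rightharpoonup0$. The norms $\|x_l\|$ decrease to a positive limit. After discarding finitely many terms and rescaling, we have $\frac{199}{200}\le\|x_l\|^2\le1$.

Let $K_0$ be the closed convex hull of the orbit. Redefine $f$ as $+\infty$ outside $K_0$, and let $L:K_0\to K_0$ be its proximal mapping. Then $L$ is nonexpansive, $L0=0$ and $Lx_l=x_{l+1}$.

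Sum the proximal inequality $\|Lx-w\|^2\le\|x-w\|^2+2(f(w)-f(Lx))$ along an orbit, on which $f$ is nonincreasing. This gives
$$\|L^nx-w\|^2\le\|x-w\|^2+2n\big(f(w)-f(L^nx)\big).$$
Taking $w=L^ny$ and adding the symmetric inequality shows that $L^n$ is nonspreading. As $L^n$ is also nonexpansive, (1.4) yields
$$\Phi_\kappa(x,y;L^nx,L^ny)\ge\kappa\big(\|x-L^nx\|^2+\|y-L^ny\|^2\big).\tag{3.12}$$

(II) We construct a slowly oscillating Lipschitzian function on $K_0$.

The function $\nu(x)=\lim_n\|L^nx\|\le\|x\|$ is Lipschitzian and $L$-invariant. The same is true of $\chi=(1-100(1-\nu^2))_+$. We have $0\le\chi\le1$ and $\chi(x_0)\ge1/2$.

For a convex combination $x=\sum\lambda_lx_l$ we have $\sum\lambda_l\|x_l-x\|^2\le1-\|x\|^2$. Thus $\inf_l\|x-x_l\|^2\le1-\|x\|^2$ on $K_0$, and
$$\chi(x)>0\ \Longrightarrow\ \|x-x_l\|<1/10\ \text{ for some }l.\tag{3.13}$$

Since $x_l\rightharpoonup0$, we can choose $l_1<l_2<\cdots$ such that $\operatorname{dist}(x_l,O_j)\ge1$ for $l>l_{j+1}$, where $O_j=\{x_l:l\le l_j\}$. Choose $s_j\in[0,1]$ with $s_{j+1}-s_j\to0$ and with both $0$ and $1$ as cluster points. On the union of the balls $B_l=\{x:\|x-x_l\|\le1/4\}$, put
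$$\psi=s_1+\sum_j(s_{j+1}-s_j)\psi_j,\qquad\psi_j(x)=\min\big\{1,(4\operatorname{dist}(x,O_j)-1)_+\big\}.$$
If $l\le l_1$, then $\psi=s_1$ on $B_l$. If $l_j<l\le l_{j+1}$, then $\psi=s_j+(s_{j+1}-s_j)\psi_j$ on $B_l$. Hence $0\le\psi\le1$, and $\{\psi(x_l)\}$ clusters at $0$ and at $1$. Moreover, there are $\varepsilon_n\le4$ with $\varepsilon_n\to0$ such that $\psi$ is $\varepsilon_n$-Lipschitzian on $B_l$ for all $l\ge n$.

Define $G:K_0\to[0,1]$ by $G=\chi\psi$ where $\chi>0$, and $G=0$ elsewhere. If $\chi(x)>0$ and $\|x-y\|\le1/10$, then $x$ and $y$ lie in a common ball $B_l$, by (3.13). It follows that $G$ is Lipschitzian. We claim that
$$|G(L^nx)-G(x)|\le100\|x-L^nx\|^2+\varepsilon_n\|x-L^nx\|.\tag{3.14}$$
This is clear if $\chi(x)=0$ or $\|x-L^nx\|\ge1/10$. Otherwise take $l$ as in (3.13). Then $\|L^nx-x_{l+n}\|<1/10$, so both $x$ and $L^nx$ lie in $B_{l+n}$. Since $\chi(L^nx)=\chi(x)$, (3.14) follows.

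(III) We define $T$ and verify (1.1).

Let $\mathbb D$ be the closed unit disc in $\mathbb C=\mathbb R^2$, and let $K=K_0\times\mathbb D$. For $\delta\in(0,1]$, put
$$T(x,\zeta)=\big(Lx,\ e^{i\delta(G(Lx)-G(x))}\zeta\big).$$
The power $T^n$ is given by the same formula with $L^n$ in place of $L$. Hence $T$ is uniformly Lipschitzian, and the second component of $T^n(x_0,1)$ diverges.

Take $(x,\zeta),(y,\zeta')\in K$, and let $(a,c),(b,c')$ be their images under $I-T^n$. By (3.14),
$$|c|\le\delta\big(100\|a\|^2+\varepsilon_n\|a\|\big)\le204\delta\|a\|,$$
and likewise for $c'$ and $b$. By (1.2), the second component contributes to $\Phi_\kappa$ at least
$$-2|\zeta-\zeta'|(|c|+|c'|)-3(|c|^2+|c'|^2)\ge-C_0\delta\big(\|a\|^2+\|b\|^2\big)-2\varepsilon_n^2|\zeta-\zeta'|^2,$$
where $C_0=401+3\cdot204^2$. Take $\delta=\kappa/C_0$ and add (3.12). This gives (1.1) with $k_n=1+2\varepsilon_n^2$. □

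**Remark 3.6** Two refinements are not settled here. The domain in Theorem 3.2 is not convex, and we do not determine the optimal exponent on convex domains. The construction in Theorem 3.5 uses $k_n>1$, and we do not claim such an example with $k_n\equiv1$.

## 4 Applications

We now return to the problem studied in [3]. Let $A:H_1\to H_2$ be a bounded linear operator between Hilbert spaces, and let $S_i:H_1\to H_1$ and $T_i:H_2\to H_2$ for $i=1,\ldots,N$. The *multiple-set split feasibility problem* asks for a point of
$$\Gamma=\Big\{x\in\bigcap_iF(S_i):Ax\in\bigcap_iF(T_i)\Big\}.$$
The mappings in [3] are assumed to be uniformly Lipschitzian. For $\kappa<1/3$, Theorem 3.1 removes the need for any continuity. We write $[n]$ for the residue of $n$ modulo $N$ in $\{1,\ldots,N\}$.

**Theorem 4.1** *Let $S_i\in\mathcal N_\kappa(H_1)$ and $T_i\in\mathcal N_\kappa(H_2)$, with $\kappa<1/3$ and a common sequence $\{k_n\}$, and suppose that $\Gamma\ne\emptyset$. Choose positive integers $m_n\to\infty$ with $\sum(k_{m_n}-1)<\infty$. Let $\gamma>0$ satisfy $\gamma\|A\|^2<1-\kappa$, and let $\{\alpha_n\}$ lie in a compact subset of $(0,1-\kappa)$. For $x_1\in H_1$, define*
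$$\begin{cases}u_n=x_n+\gamma A^*\big(T_{[n]}^{m_n}-I\big)Ax_n,\\x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{[n]}^{m_n}u_n.\end{cases}\tag{4.1}$$
*Then $\{x_n\}$ converges weakly to a point of $\Gamma$. It converges strongly if some $S_i$ is semicompact.*

Suitable exponents $m_n$ always exist. If $\sum(k_n-1)<\infty$, one may take $m_n=n$, which gives the scheme of [3].

*Proof* We begin with the standard estimates, as in [3, 14]. Let $p\in\Gamma$, and put
$$\eta_n=k_{m_n}-1,\qquad r_n=\big(I-T_{[n]}^{m_n}\big)Ax_n,\qquad s_n=\big(I-S_{[n]}^{m_n}\big)u_n.$$
By (1.2) with $b=0$,
$$\begin{aligned}\|u_n-p\|^2&\le(1+\eta_n)\|x_n-p\|^2-\gamma\big(1-\kappa-\gamma\|A\|^2\big)\|r_n\|^2,\\\|x_{n+1}-p\|^2&\le(1+\eta_n)\|u_n-p\|^2-\alpha_n(1-\kappa-\alpha_n)\|s_n\|^2.\end{aligned}$$
Hence $\lim\|x_n-p\|$ exists, $r_n\to0$ and $s_n\to0$. Consequently $u_n-x_n\to0$ and $x_{n+1}-x_n\to0$.

Let $z$ be a weak cluster point of $\{x_n\}$, and fix $i$. Shifting indices by less than $N$, we find a subsequence along which $[n]=i$ and $x_n\rightharpoonup z$. Along it, $y_n:=S_i^{m_n}u_n\rightharpoonup z$. By Lemma 2.1(i), the $S_i$-orbits of the points $u_n$ have uniformly bounded diameters. Theorem 3.1 therefore gives $y_n-S_i^my_n\to0$ for every $m$, and Lemma 2.2(ii) gives $z\in F(S_i)$.

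The same argument applied to $T_i^{m_n}Ax_n\rightharpoonup Az$ gives $Az\in F(T_i)$. Thus $z\in\Gamma$, and $x_n\rightharpoonup z$ by Opial's lemma.

If $S_i$ is semicompact, a subsequence of $\{y_n\}$, and hence of $\{x_n\}$, converges strongly to $z$. Since $\lim\|x_n-z\|$ exists, $x_n\to z$. □
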